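# The Number of Breakpoints of a Parametric Integer Program in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bounded integer program of binary encoding length $s$, with a fixed number $n\ge2$ of variables and a fixed number of constraints, whose objective depends linearly on one parameter. It is shown that its value function can have $\Omega(s(\log s)^{\lfloor n/27\rfloor})$ breakpoints, with at most $5n$ constraints. Thus the linear running time that is known for a single objective is impossible for the parametric problem once $n\ge 27$.

This is tight up to a constant factor in the exponent of the logarithm: there are always $O(s(\log s)^{n-2})$ breakpoints. All of them can be computed with $s^{1+o(1)}$ arithmetic operations.

## 1 Introduction

Let $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$ define a polytope which contains an integer point, and let $c,d\in\mathbb Z^n$. The *parametric integer program* with these data asks for the function

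$$\varphi(\lambda)=\max\{(c+\lambda d)^Tx \mid Ax\le b,\ x\in\mathbb Z^n\},\qquad \lambda\in\mathbb R. \tag{1}$$

This function is convex and piecewise linear. A point where its slope changes is a *breakpoint*. The linear pieces correspond to the upper vertices of the polygon spanned by the pairs $(d^Tx,c^Tx)$ of feasible solutions, so they describe the trade-off between two objectives. Throughout, $s$ is the encoding length of the input. The numbers $n$ and $m$ are fixed unless we say otherwise.

For one value of $\lambda$, Lenstra's algorithm [15] solves (1) in polynomial time. Eisenbrand [5] reduced the cost to $O(s)$ arithmetic operations, the cost of the Euclidean algorithm. But the Euclidean algorithm delivers more than one optimum. It produces all convergents of a fraction, and in the plane this yields the whole integer hull, and hence $\varphi$, with $O(s)$ operations [10]. Does this stronger property also carry over to every fixed dimension?

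The first obstacle is the number of breakpoints. Rubin's Fibonacci triangles [17] show that it can be $\Omega(s)$. The best earlier upper bound known to us is the number of vertices of the integer hull. This is $O(s^{n-1})$ by Cook, Hartmann, Kannan and McDiarmid [3], and Bárány, Howe and Lovász [1] showed that their bound is attained; see [20] for a survey. One can compute $\varphi$ by listing these vertices [9], or by solving about two integer programs per breakpoint [7]. In variable dimension, the number of breakpoints can be superpolynomial [2].

We show that the answer to the question is no, and that the true order is $s(\log s)^{\Theta(n)}$.

**Theorem 1.** *Fix $\ell\ge1$. For every sufficiently large $s$ there is a parametric integer program of encoding length at most $s$, with $27\ell$ variables and $115\ell$ constraints, which has $\Omega(s(\log s)^\ell)$ breakpoints.*

**Theorem 2.** *Fix $n\ge2$ and $m$. A parametric integer program (1) of encoding length $s$ has $O(s(\log s)^{n-2})$ breakpoints. The function $\varphi$, with an optimal solution for each linear piece, can be computed with $s\cdot2^{O(\sqrt{\log s})}$ arithmetic operations on rationals of size $O(s)$.*

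For arbitrary $n\ge27$, take $\ell=\lfloor n/27\rfloor$ and fix the spare variables to zero. This gives the lower bound of the abstract. The order $s(\log s)^{\Theta(n)}$ holds even for knapsack problems (Section 4). We do not determine the constant in the exponent, and the running time exceeds the bound on the output by a factor $s^{o(1)}$.

**Outline of our method.** The powers $\varepsilon^t$, $t\le T$, of a quadratic unit are vertices of an integer hull of encoding length $O(T)$. For the lower bound we replace the vertex $\varepsilon^t$ by a small copy of another polygon. This requires linear constraints which multiply a variable by the *variable* $\varepsilon^t$. A congruence can do so for $r$-bit numbers at about $T/r$ positions $t$, which again gives only $O(T)$ vertices. We construct one system which does so for all $r=2,4,8,\dots$ at once. Its coefficients have paperfolding sequences as their digits. This gains a factor $\log T$, and the construction can be iterated.

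Units were used for lower bounds in [17, 1], and Nguyen and Pak [16] store combinatorial data in large coefficients. The sequences are variants of the one in [4], and we turn them into points of a torus in the manner of Vershik [19].

For the upper bound we use Eisenbrand's idea [5] of moving the objective into the polytope for as long as the part cut off stays flat. We carry this out when the data are known only up to a factor $2^\rho$. This confines the optima for a long range of parameters, with few exceptions, to constantly many boxes of side length $2^{O(\rho)}$. Flat directions for whole ranges of right-hand sides were used in [12, 6]. We need the flatness theorem in the following form, see [13].

**Theorem 3 (Flatness theorem).** *For each $n$ there is a number $f_n$ with the following property. If $k\le n$ and $K\subseteq\mathbb R^k$ is a full-dimensional convex body without integer points, then some nonzero $v\in\mathbb Z^k$ satisfies $|v^T(x-x')|\le f_n$ for all $x,x'\in K$.*

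### 1.1 Notation

The *size* of a rational object is its binary encoding length. The arithmetic operations are $+,-,\times,/$, comparison and rounding. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the numbers of variables and constraints. Two nonnegative numbers are *within a factor* $\Gamma$ if each is at most $\Gamma$ times the other. For vectors this is meant componentwise.

In fixed dimension, LLL reduction and Hermite normal forms for inputs of size $h$ take $O(h)$ operations on numbers of size $O(h)$ [14, 18]. Both proofs use the following form of the decomposition of Frank and Tardos [8].

**Lemma 1.** *Let $f$ be a real affine function on $\mathbb R^n$, let $\rho\ge1$ be an integer, and let $X=\mathbb Z^n\cap[-2^\rho,2^\rho]^n$.*

*(a) Some integral affine function $\hat f$ of size $O(\rho)$ has the same sign as $f$ at every point of $X$.*

*(b) There is a list of at most $n+2$ nonnegative numbers such that each $|f(x)|$, $x\in X$, is within a factor $2^{O(\rho)}$ of one of them.*

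*For rational $f$, both can be computed with $O(\rho)$ operations on numbers of size $O(\rho+\operatorname{size}(f))$.*

*Proof.* Identify $f\ne0$ with its coefficient vector, scaled so that $\|f\|_\infty=1$. Simultaneous approximation [14] gives an integer $1\le q\le2^{O(\rho)}$ and an integral vector $w$ with $\|qf-w\|_\infty\le 2^{-\rho-1}/(n+1)$. It suffices to run it on $f$ rounded to $O(\rho)$ binary places.

On $X$ we have $|qf(x)-w(x)|\le1/2$. If $w(x)\neq0$, then $f(x)$ has the sign of $w(x)$, and $1/(2q)\le|f(x)|\le(n+1)2^\rho$. If $w(x)=0$, then $f(x)=f'(x)$, where $f'=f-w/q$ has fewer nonzero coefficients than $f$. Recursion on $f'$ proves (b). For (a), take $\hat f=Mw+\hat f'$, where the integer $M=2^{O(\rho)}$ exceeds $|\hat f'|$ on $X$. ∎

## 2 Proof of Theorem 1

We view the ring $\mathcal O=\mathbb Z[\sqrt3]$ as a lattice in $\mathbb R^2$, by identifying $i+j\sqrt3$ with $(i+j\sqrt3,\,i-j\sqrt3)$. Multiplication is then componentwise, and the conjugation $x\mapsto\bar x$ exchanges the coordinates. Put $u=2+\sqrt3$, and let $\varepsilon=(u,u^{-1})$ be the corresponding unit. For $x\in\mathbb R^2$ write

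$$|x|=\max\{|x_1|,|x_2|\},\qquad \|x\|=\min_{v\in\mathcal O}|x-v|.$$

A nonzero $v\in\mathcal O$ has $|v_1v_2|\ge1$. Hence $\|x\|=|x|$ if $|x|\le1/2$. Also $\|vx\|\le|v|\,\|x\|$ for all $v\in\mathcal O$.

A *model* is a polytope $Q\subseteq\mathbb R^n$, given by inequalities with real coefficients, together with a linear map $\pi:\mathbb Z^n\to\mathcal O$, its *output*. It has *scale* at most $T$ if $Q\subseteq[-2^T,2^T]^n$ and $|\pi(e_i)|\le2^T$ for all unit vectors $e_i$. A variable in $\mathcal O$ stands for two integer variables. A condition $\|x\|\le\delta$ stands for $|x-g|\le\delta$ with a new variable $g\in\mathcal O$, and so costs two variables and four inequalities.

A *corner* of the model is a point $a$ which is the unique minimizer of $\gamma_1x_1+\gamma_2x_2$ over $\pi(Q\cap\mathbb Z^n)$, for some weights $\gamma_1,\gamma_2\ge0$ with sum 1. Put $x^*=3x-2\bar x$. A corner $a$ has *height at most* $r$ if $|a^*|\le u^r$.

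The construction has three steps.

(Step 1) We repeat a model, so that it has many corners below every height.

(Step 2) We construct points of $\mathbb R^2/\mathcal O$ which, under multiplication by $\varepsilon$, return close to themselves on all scales.

(Step 3) We use these points to repeat the corners of all heights at once.

Steps 1 and 3 share the following device. A *selector* is a variable $y\in\mathcal O$ with the five constraints

$$0\le y_1\le u^T,\qquad 0\le y_2\le u^T,\qquad y_1+y_2\ge1.$$

For a corner with weights $\gamma$ and an integer $0\le t\le T$, define

$$\psi_t(x)=\theta_1u^{-t}x_1+\theta_2u^{t}x_2,\qquad \theta_1=\tfrac15(3\gamma_1+2\gamma_2),\quad\theta_2=\tfrac15(2\gamma_1+3\gamma_2).$$

The numbers $\theta_i$ are at least $2/5$ and have sum 1. A direct computation gives

$$\psi_t(\varepsilon^tx^*)=\gamma_1x_1+\gamma_2x_2. \tag{2}$$

The selector can take the value $\varepsilon^t$, and

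$$\psi_t(\varepsilon^t)=1,\qquad \psi_t(y)\ge8/5\ \text{ for each of its other values } y. \tag{3}$$

Indeed, $v=\varepsilon^{-t}y$ has two positive coordinates, and every such $v\in\mathcal O$ other than 1 has $v_1+v_2\ge4$.

### 2.1 Repetition at One Scale

**Lemma 2.** *Let $1\le S\le T$ be integers, and suppose that a model of scale $O(T)$ has $K$ corners of height at most $S$. With 4 more variables and 13 more inequalities one obtains a model of scale $O(T)$ which has at least $\lfloor r/(4S)\rfloor K$ corners of height at most $r$, for every $r\le T$.*

*Proof.* Let $w=\pi(x)^*$, where $x$ denotes the old variables. Add a selector $y$ and a variable $g\in\mathcal O$, and abbreviate $z=w+(\varepsilon^{4S}-1)g$. Require

$$|w|\le u^S,\qquad |z_1|\le u^Sy_1,\qquad |z_2|\le u^Sy_2.$$

The new output is $My+z$, where $M=\lceil5u^S\rceil$. The scale is $O(T)$.

Let $0\le t\le T$ be a multiple of $4S$, and suppose that $y=\varepsilon^t$. The choice $z=\varepsilon^tw$ is feasible whenever $|w|\le u^S$. It is also the only choice. For $v=\varepsilon^{-t}z-w$ is a multiple of $\varepsilon^{4S}-1$ with $|v_1v_2|\le4u^{2S}$, whereas a nonzero multiple has $|v_1v_2|\ge u^{4S}-2>4u^{2S}$.

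Now take an old corner $a$ of height at most $S$, and minimize $\psi_t$ of the new output. Since $|\psi_t(z)|\le u^S\psi_t(y)$, a solution with $y\ne\varepsilon^t$ has value at least $\frac85(M-u^S)>M+u^S$. So every optimal solution has $y=\varepsilon^t$. By (2), the unique optimal output is $\varepsilon^t(M+a^*)$.

Different pairs $(t,a)$ give different corners, because an optimal solution determines $t$ through $y$. The height is at most $t+4S$, since $5\cdot7u^{t+S}\le u^{t+4S}$. It remains to let $t$ run through the multiples of $4S$ with $t+4S\le r$. ∎

### 2.2 Points Which Return on All Scales

Fix an integer $\kappa\ge3$. For $i\in\mathbb Z$, put $\sigma_i=1$ if $i\neq0$ and the odd part of $i$, taken with its sign, is congruent to 1 modulo $2^\kappa$. Put $\sigma_i=0$ otherwise. Define

$$\beta^{(t)}=\Big(\sum_{i>0}\sigma_{t+i}u^{-i},\ -\sum_{i\le0}\sigma_{t+i}u^{i}\Big),\qquad \beta_\kappa=\beta^{(0)}.$$

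Then $\varepsilon\beta^{(t)}=\beta^{(t+1)}+\sigma_{t+1}\cdot(1,1)$. Therefore $\varepsilon^t\beta_\kappa\equiv\beta^{(t)}\pmod{\mathcal O}$ for all $t\in\mathbb Z$.

If $q$ is a power of two, call an integer $t$ *$q$-special* if $t\equiv-q\pmod{4q}$.

**Lemma 3.** *Let $t$ be $q$-special, and suppose that $e=q/2^{\kappa-1}\ge1$. Then $(1-\varepsilon^t)\beta_\kappa$ is congruent modulo $\mathcal O$ to a point $\eta$ with*

$$\tfrac12u^{-e}\le\eta_1\le|\eta|\le2u^{-e}.$$

*Proof.* We compare $\sigma_i$ with $\sigma_{t+i}$ for $|i|<q/2$. For $i=0$ both vanish, as the odd part of $t$ is congruent to 3 modulo 4. For $i\ne0$, let $p$ be the largest power of two dividing $i$. It is also the largest one dividing $t+i$. So the two terms record whether $i$ and $t+i$ are congruent to $p$ modulo $2^\kappa p$.

If $p<e$, then $2^\kappa p$ divides $t$, and the terms agree. If $p\ge e$, then $2q$ divides $2^\kappa p$. Since $|i-p|<q$ and $t\equiv q\pmod{2q}$, we get $\sigma_{t+i}=0$, while $\sigma_i=1$ exactly if $i=p$.

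Because $2e\le q/2$, it follows that $\sigma_e-\sigma_{t+e}=1$ and that every other disagreement has $|i|\ge2e$. Thus $\eta=\beta^{(0)}-\beta^{(t)}$ differs from $(u^{-e},0)$ by at most $\sum_{i\ge2e}u^{-i}\le u^{-e}/2$ in each coordinate. ∎

From now on, $\beta$ denotes the point $\beta_3$. Its returns keep its small multiples away from the lattice.

**Lemma 4.** *Let $r\ge2$ be a power of two, and let $v\in\mathcal O$ satisfy $0<|v|\le u^r$. Then $\|v\beta\|\ge u^{-12r}$.*

*Proof.* Apply Lemma 3 with $t=-8r$, so that $e=2r$. We have $|v\eta|\le2u^{-r}\le1/2$ and $|v_1|\ge u^{-r}$. Hence

$$\tfrac12u^{-3r}\le|v\eta|=\|(1-\varepsilon^{t})v\beta\|\le u^{8r}\|v\beta\|.\qquad∎$$

### 2.3 Repetition at All Scales

**Lemma 5.** *Let $T$ be sufficiently large. Suppose that a model of scale $O(T)$ has $K(r)$ corners of height at most $r$. With 23 more variables and 48 more inequalities one obtains a model of scale $O(T)$ whose number of corners is at least*

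$$\sum_{r=2,4,8,\dots}\Big\lfloor\frac{T}{2^{18}r}\Big\rfloor K(r).$$

*Proof.* Again let $w=\pi(x)^*$. We add five groups of variables and constraints.

(M-1) A selector $y$.

(M-2) Variables $g,g'\in\mathcal O$ with $|(1-y)\beta_4-g|\le1/4$ and $|(1-y)\beta_{13}-g'|\le1/4$. Denote the first coordinates of these two differences by $\delta$ and $\Delta$ respectively. They are affine functions of the variables.

(M-3) Variables $U,V,W\in\mathcal O$ with $\|U\beta\|,\|V\beta\|,\|W\beta\|\le\Delta$ and

$$U_1\ge1,\ \ |U_2|\le1,\qquad V_1\ge y_1,\ \ |V_2|\le y_2,\qquad W_2\ge y_2,\ \ |W_1|\le y_1.$$

(M-4) An integer variable $\Pi$ with $u^T(U_1+V_1+W_2)\le\Pi\le4u^{3T}$.

(M-5) A variable $z\in\mathcal O$ with $|w|\le U_1$, $\ |z_1|\le V_1$, $\ |z_2|\le W_2$ and $\|(z-w)\beta\|\le\delta$.

These groups use $2+4+12+1+4=23$ variables and $5+8+21+2+12=48$ inequalities. The new output is

$$M^2y+M\Pi+z,\qquad M=\lceil u^{5T}\rceil.$$

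The scale is $O(T)$, and (M-4) and (M-5) imply $|z|\le4u^{2T}$.

Let $r\ge2$ be a power of two, let $0<t\le T$ be $2^{16}r$-special, and let $a$ be an old corner of height at most $r$. We first examine the constraints under the assumption $y=\varepsilon^t$, and then show that this value is forced.

*The tolerances.* By Lemma 3, (M-2) has exactly one solution. In it, $\delta$ is within a factor 2 of $u^{-8192r}$, and $\Delta$ is within a factor 2 of $u^{-16r}$. The same lemma gives $\|(\varepsilon^t-1)\beta\|\le2u^{-16384r}$, and so

$$\|\varepsilon^tv\beta-v\beta\|\le u^{-15000r}\qquad\text{for all }v\in\mathcal O\text{ with }|v|\le u^{512r}. \tag{4}$$

*The bounds $U,V,W$.* The conditions (M-3) on these three variables are independent of each other. We claim that they are solvable, and that the least possible values $U^\circ,V^\circ,W^\circ$ of $U_1,V_1,W_2$ satisfy

$$U^\circ,\ \ u^{-t}V^\circ,\ \ u^tW^\circ\ \in\ (u^r,\,u^{384r}]. \tag{5}$$

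Write $V=\varepsilon^tv$. The conditions say that $v_1\ge1$, $|v_2|\le1$ and $\|\varepsilon^tv\beta\|\le\Delta$. If $v_1\le u^r$, then (4) gives $\|v\beta\|\le3u^{-16r}$, contrary to Lemma 4. On the other hand, $384r$ is $128r$-special. So $v=\varepsilon^{384r}-1$ has $\|v\beta\|\le2u^{-32r}$ by Lemma 3, and it satisfies the conditions by (4).

The argument for $U$ is the same, without the factor $\varepsilon^t$. For $W$, exchange the coordinates and use $v=\varepsilon^{-128r}-1$. This proves (5).

Put $\Pi^\circ=\lceil u^T(U^\circ+V^\circ+W^\circ)\rceil$. Since $384r\le t\le T$, we have $\Pi^\circ\le4u^{3T}$. Every solution with $y=\varepsilon^t$ has $\Pi\ge\Pi^\circ$.

*The product is feasible.* Choose the least bounds, $\Pi=\Pi^\circ$, old variables with output $a$, and $z=\varepsilon^ta^*$. Since $|a^*|\le u^r$, (4) and (5) show that (M-5) holds. Call this the *intended solution*.

*Only products are feasible.* Consider any solution with $y=\varepsilon^t$ and $\Pi=\Pi^\circ$. Each of $U_1,V_1,W_2$ exceeds its least value by at most $u^{-T}$. Put $v=\varepsilon^{-t}z$. By (5) and (M-5), both $|v|$ and $|w|$ are at most $u^{384r}+1$, so $|v-w|\le u^{512r}$. By (4),

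$$\|(v-w)\beta\|\le\delta+u^{-15000r}<u^{-12\cdot512r}.$$

Lemma 4 yields $v=w$, that is, $z=\varepsilon^tw$.

*The optimum.* Now minimize $\psi_t$ of the new output over all solutions. We always have

$$2/5\le\psi_t(1)\le u^T,\qquad 0\le\psi_t(\Pi)\le4u^{4T},\qquad|\psi_t(z)|\le4u^{3T}.$$

By (3), a solution with $y\ne\varepsilon^t$ is worse than the intended one by at least $\frac35M^2-4Mu^{4T}-8u^{3T}>0$. A solution with $y=\varepsilon^t$ and $\Pi>\Pi^\circ$ is worse by at least $\frac25M-8u^{3T}>0$. All remaining solutions have $z=\varepsilon^tw$. By (2), the unique optimal output is therefore $M^2\varepsilon^t+M\Pi^\circ+\varepsilon^ta^*$.

As in Lemma 2, different pairs $(t,a)$ give different corners. The number $t$ determines $r$, and each $r$ has at least $\lfloor T/(2^{18}r)\rfloor$ values of $t$. ∎

**Analysis.** We show by induction on $\ell$ that, for all large $T$, some model of scale $O(T)$ with $27\ell$ variables and $61\ell$ inequalities has $\Omega(T(\log T)^\ell)$ corners.

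For $\ell=1$, start from the model without variables, whose only corner is 0, and put $K=S=1$. For $\ell>1$, start from the model for $\ell-1$ and $\lceil\sqrt T\rceil$. In both cases we have $K$ corners of height at most $S$, where $S=O(\sqrt T)$ and $K/S=\Omega((\log T)^{\ell-1})$.

Apply Lemma 2 and then Lemma 5. Each power of two $r$ with $4S\le r\le T/2^{18}$ contributes $\Omega(TK/S)$ corners. There are $\Omega(\log T)$ such powers, which completes the induction.

The model lies in a cube of radius $2^{O(T)}$. Replace each inequality by an integral one of size $O(T)$, using Lemma 1(a), and add the $54\ell$ inequalities of the cube. The integer solutions stay the same. Write the output as $\pi(x)=-c^Tx-\sqrt3\,d^Tx$ with integral vectors $c,d$. Minimizing $\gamma_1\pi(x)_1+\gamma_2\pi(x)_2$ means maximizing $(c+\lambda d)^Tx$ for $\lambda=\sqrt3(\gamma_1-\gamma_2)$. So each corner gives its own linear piece of $\varphi$. Taking $T$ to be a small constant fraction of $s$ proves Theorem 1. □

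## 3 Proof of Theorem 2

In this section a *program* consists of a polytope $P$, given by $O(1)$ integral inequalities, and two rational objectives $c,d$. Its *size* $h\ge2$ refers to the inequalities only. We always replace $a^Tx\le b_i$ by $2a^Tx\le2b_i+1$, so that all integer points of $P$ have slack at least 1.

An integer point is *exposed at* $\lambda$ if it is the only maximizer of $(c+\lambda d)^Tx$ over $P\cap\mathbb Z^n$. This is an open condition on $\lambda$, so finitely many parameter values may be ignored.

It suffices to count and find the exposed points. To see this, note that each linear piece of $\varphi$ has an interior parameter of size $O(s)$. There, each suboptimal point falls short by at least $2^{-O(s)}$. Choose $M=2^{O(s)}$ so that $(1,M,\dots,M^{n-1})$ takes distinct values on the feasible points, and add a sufficiently small multiple $2^{-O(s)}$ of this vector to $c$. For each piece of the original function, one of its optimal solutions is now exposed. From any list of feasible points which includes these, a planar convex hull computation recovers $\varphi$.

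A *box of size* $\rho\ge1$ is the preimage of $[-2^\rho,2^\rho]^n$ under an affine unimodular map. The polytope itself lies in a box of size $O(h)$.

**Lemma 6.** *Let a program and a box of size $\rho$ be given. With $O(\rho)$ operations, the integer points of $P$ in the box can be described by a program of size $O(\rho)$ with $2n$ additional inequalities. Those which also lie on a given rational hyperplane can be described by such a program in dimension $n-1$.*

*Proof.* Pass to the coordinates of the box, apply Lemma 1(a) to the inequalities and to the equation, and add the inequalities of the box. The new equation has size $O(\rho)$. It is not $0=0$, since the integer points of a box do not lie in a hyperplane. Parametrize its integer solutions, if there are any, by a Hermite normal form. ∎

A point which is exposed at $\lambda$ stays exposed at $\lambda$ in every such restriction that contains it. We use induction on the dimension.

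(Step 1) We find flat directions from approximate data.

(Step 2) We cover the parameter line by $O(h)$ cells. In each of them, the exposed points lie on $O(1)$ hyperplanes.

(Step 3) We show that these points also lie in boxes whose sizes add up to $O(h\log h)$ over all cells.

### 3.1 Flat Directions from Approximate Data

Fix $0\le j<n$, and let $L=\{x\mid x_1=\dots=x_j=0\}$. A *circuit* is a primitive integral vector spanning a line of the form $\{g\in L\mid a_i^Tg=0,\ i\in I\}$, where the $a_i$ are constraint normals. The set $G$ of circuits is symmetric, spans $L$, and has $O(1)$ elements of size $O(h)$.

Choose a power of two $H=2^{\Theta(h)}$ so large that the following hold for every circuit $g$. If $z$ and $z+\alpha g$ lie in $P$, then $\alpha\le H$. If $x\in P$ is integral, then $x+g/H\in P$.

The *profile* of a nonnegative vector $(\mu_g)_{g\in G}\ne0$ has the entries

$$\max\Big\{\frac{\mu_g}{\max_{g'}\mu_{g'}},\ H^{-2}\Big\}.$$

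The zero vector has the profile $(1,\dots,1)$. Vectors within a factor $\Gamma$ have profiles within a factor $\Gamma^2$. The profile of an objective $e$ is that of $(|e^Tg|)_{g\in G}$.

**Lemma 7.** *Let $1\le\rho=O(h)$ be an integer, and let $\tilde\omega\in[H^{-2},1]^G$ be a vector of powers of two. With $O(h\log h)$ operations one can compute $O(1)$ affine unimodular maps of size $O(h)$ which preserve the first $j$ coordinates and have the following property.*

*Let $x$ be the unique integer maximizer of an objective whose profile is within a factor $2^\rho$ of $\tilde\omega$, and let $|x_1|,\dots,|x_j|\le2^\rho$. Then one of the maps sends $x$ to a point whose coordinate $j+1$ has absolute value at most $2^{O(\rho)}$.*

*Proof.* Let $e$ be the objective and $\omega$ its profile. The fiber $F=P\cap(x+L)$ has full dimension in $x+L$. Let $z$ be a vertex of $F$ which maximizes $e$, and put

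$$\alpha_g=\max\{\alpha\mid z+\alpha g\in P\},\qquad K=\{w\in F\mid e^Tw\ge e^Tx\}.$$

*The shape of $K$.* Suppose that $e$ does not vanish on $L$, and scale it so that $\max_g|e^Tg|=1$. Then $\tau=e^T(z-x)$ is at least $1/H$. Define

$$r_g=\min\{\alpha_g,\ \tau/|e^Tg|\}=\min\{\alpha_g,\ \tau/\omega_g\}. \tag{6}$$

The two expressions agree because $\tau H^2\ge H\ge\alpha_g$. Replacing $\tau$ by $\min\{\tau,H\}$ does not change $r_g$, so we may assume that $\tau\le H$. If $e$ vanishes on $L$, put $\tau=H$ and $r_g=\alpha_g$. The last expression in (6) is valid in this case too.

All points $z+r_gg$ lie in $K$. Conversely, consider the cone of vectors in $L$ on which each $a_i$ has the same sign as on $x-z$, or is zero. It is pointed, and its extreme rays are spanned by circuits. By Carathéodory's theorem, $x-z=\sum_g\mu_gg$ with at most $n$ nonzero coefficients, all positive. The sign condition implies $z+\mu_gg\in F$. So no term increases the objective, and none decreases it by more than $e^T(z-x)$. Hence $\mu_g\le r_g$, and

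$$|v^T(x-z)|\le n\max_gr_g|v^Tg|\qquad\text{for every }v. \tag{7}$$

The only integer point of $K$ is $x$. Thus $K$ misses a coset of $2(L\cap\mathbb Z^n)$ in $x+L$. It has full dimension, since the circuits with $\alpha_g>0$ span $L$. The flatness theorem gives a nonzero $v\in L\cap\mathbb Z^n$ with

$$\max_gr_g|v^Tg|\le2f_n. \tag{8}$$

*Guessing the shape.* The vertex $z$ is determined by $n-j$ tight constraints, so it is one of $O(1)$ affine functions of $x_1,\dots,x_j$. Each $\alpha_g$ equals $(b_i-a_i^Tz)/a_i^Tg$ for some $i$, and is therefore also one of $O(1)$ affine functions of these coordinates. By Lemma 1(b), we can list $O(1)$ guesses, each consisting of a formula for $z$ and a vector $\tilde\alpha$. For every $x$ as in the lemma, one guess has the right formula and has $\tilde\alpha$ within a factor $2^{O(\rho)}$ of $\alpha$.

Discard a guess if the circuits with $\tilde\alpha_g>0$ do not span $L$. For each other guess, define the norms

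$$N_\theta(v)=\max_g\ \min\{\tilde\alpha_g,\ \theta/\tilde\omega_g\}\,|v^Tg|,\qquad v\in L,\ \theta>0.$$

For the right guess, $N_\tau(v)$ is within a known factor $\Gamma=2^{O(\rho)}$ of $\max_gr_g|v^Tg|$.

*Moving the objective.* Let $\tilde\tau\le H$ be the largest power of two for which a shortest nonzero vector $v\in L\cap\mathbb Z^n$ satisfies $N_{\tilde\tau}(v)\le2\Gamma f_n$. It exists and is at least $2^{-O(h)}$, since $N_\theta(v)\le\theta H^2\max_g|v^Tg|$. The vector $v$ is primitive and depends only on the guess.

For the right guess, (8) and monotonicity give $\tau<2\tilde\tau$. So $N_\tau(v)\le4\Gamma f_n$, and (7) yields

$$|v^T(x-z)|\le4n\Gamma^2f_n=2^{O(\rho)}.$$

The guessed formula expresses $v^Tz$ as $\zeta_0+\sum_{i\le j}\zeta_ix_i$. Consequently the integral affine function

$$v^Tx-\lfloor\zeta_0\rfloor-\sum_{i\le j}\lfloor\zeta_i\rfloor x_i$$

has absolute value at most $2^{O(\rho)}$ at our point. As $v$ is primitive in $L$, this function and $x_1,\dots,x_j$ can be completed to an affine unimodular map.

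All data have size $O(h)$. A shortest vector for $N_\theta$ is found with $O(h)$ operations: reduce a basis for the quadratic form obtained by replacing the maximum with a sum of squares, and enumerate $O(1)$ combinations. Binary search on the exponent finds $\tilde\tau$ with $O(\log h)$ such calls. ∎

### 3.2 The Cells

A *ladder* is a sequence of parameter intervals

$$\{\lambda_0+\sigma\xi\mid 2^t\xi_0\le\xi\le2^{t+1}\xi_0\},\qquad t=0,\dots,T-1,$$

where $\sigma=\pm1$ and $\xi_0>0$. These intervals are its *rungs*. A run of consecutive rungs is a *block*.

**Lemma 8.** *For a program of size $h$, all but finitely many parameters can be covered by cells with the following properties. Apart from $O(1)$ extra cells, they are subsets of the rungs of $O(1)$ ladders of length $T=\Theta(h)$, with one cell per rung. The points exposed in any one cell lie on $O(1)$ hyperplanes. All ladders and hyperplanes can be computed with $O(h\log h)$ operations in total.*

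*Proof.* Use the circuits for $j=0$. Let $Z$ consist of 0 and the roots of the nonconstant functions $(c+\lambda d)^Tg$, $g\in G$. Write $\lambda\notin Z$ as $\lambda_0+\sigma\xi$, where $\lambda_0$ is a nearest point of $Z$ and $\xi>0$. Fix one of the $O(1)$ pairs $(\lambda_0,\sigma)$, and write $(c+\lambda d)^Tg=p_g+q_g\xi$. Since no root is closer to $\lambda$ than $\lambda_0$, the number $|p_g+q_g\xi|$ is within a factor 2 of

$$\mu_g(\xi)=\max\{|p_g|,\ |q_g|\xi\}. \tag{9}$$

For each finite positive ratio $\xi'=|p_g|/|q_{g'}|$, the range $H^{-2}\xi'\le\xi\le H^2\xi'$ is a ladder with $T=4\log_2H$ rungs. The complement of these ranges consists of $O(1)$ intervals. On each of them, every quotient $\mu_g/\max_{g'}\mu_{g'}$ is constant or stays below $H^{-2}$. So the profile of $\mu$ is constant there.

The cells are the rungs and these intervals, restricted to the parameters for which $\lambda_0$ is nearest. In a cell, the profile of $c+\lambda d$ is known up to a constant factor. Lemma 7 with $j=0$ and $\rho=O(1)$ gives the hyperplanes.

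It remains to bound the time spent on a ladder. Here we reuse reduced bases, as in the iterated LLL algorithm of [5]. For $j=0$, a guess is simply a vertex of $P$, and $\alpha$ is known exactly. Fix this vertex. The profiles of $\mu$ at the beginnings of consecutive rungs, rounded down to powers of two, are within a factor 4. So the corresponding norms satisfy $N'_{\theta/4}\le N_\theta\le N'_{4\theta}$, and $\tilde\tau$ changes by at most a factor 4.

Thus we need only $O(1)$ shortest vectors per rung, each for a norm within a constant factor of the previous one. The previous reduced basis has an LLL potential within a constant factor of the least possible value. Hence each call takes $O(1)$ iterations. Only the first rung costs $O(h\log h)$. ∎

### 3.3 Most Cells Need Only Small Boxes

**Lemma 9.** *Let a program of size $h$ and a block of at most $\rho=O(h)$ rungs of any ladder be given. With $O(h\log h)$ operations one can mark $O(1)$ rungs of the block and compute $O(1)$ boxes of size $O(\rho)$, such that every point exposed in an unmarked rung lies in one of the boxes. The maps defining the boxes have size $O(h)$.*

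*Proof.* Let the block begin at $\xi_0$. For a circuit $g$, write $(c+\lambda d)^Tg=p_g+q_g\xi$ as before. If $p_gq_g\neq0$, mark the $O(1)$ rungs containing a value $\xi$ within a factor 2 of $|p_g/q_g|$. On all other rungs, $|p_g+q_g\xi|$ is within a factor 2 of $\mu_g(\xi)$ from (9), and thus within a factor $2^{\rho+1}$ of $\mu_g(\xi_0)$. So after marking for all circuits, we know the profile on the unmarked rungs up to a factor $2^{O(\rho)}$.

Do this for $j=0$ and apply Lemma 7. For each resulting map, transform the program and repeat the procedure for $j=1$, with the new circuits. Continue up to $j=n-1$. This is a tree of depth $n$ and constant degree, along which $h$ and $\rho$ grow by constant factors only. So $O(1)$ rungs are marked altogether.

If $x$ is exposed in an unmarked rung, then induction on $j$ gives a node at depth $j$ in whose coordinates $|x_1|,\dots,|x_j|\le2^{O(\rho)}$. The leaves provide the boxes. ∎

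**Analysis.** We prove that a program of size $h$ in dimension $n\ge2$ has $O(h(\log h)^{n-2})$ exposed points. A line contains at most two of them, so Lemma 8 settles the case $n=2$.

Let $n\ge3$, and take a ladder from Lemma 8. For each power of two $\rho$ with $1\le\rho\le T$, cut it into $\lceil T/\rho\rceil$ blocks and apply Lemma 9 to each of them. This marks $O(T/\rho)$ rungs *at scale* $\rho$.

For a rung $I$, let $\rho_I$ be the least scale at which it is unmarked. If there is none, let $\rho_I$ be the first power of two above $T$. In either case, the points exposed in $I$ lie in $O(1)$ boxes of size $O(\rho_I)$. A rung with $\rho_I=2\rho\ge2$ is marked at scale $\rho$. Therefore

$$\sum_I\rho_I\le T+\sum_{\rho}2\rho\cdot O(T/\rho)=O(h\log h). \tag{10}$$

The $O(1)$ extra cells are included by giving them $\rho_I=h$.

Intersect the boxes of a cell with its hyperplanes. By Lemma 6, the points exposed in the cell are exposed points of $O(1)$ programs of size $O(\rho_I)$ in dimension $n-1$. By induction there are $O(\rho_I(\log h)^{n-3})$ of them. Now (10) gives the claim. The number of inequalities remains bounded throughout the induction.

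### 3.4 Computing the Breakpoints

Applying Lemma 9 to the whole program for every block would take quadratic time. We apply it instead to the restriction of $P$ to a box already found for a larger block. Put $R=2^{\lceil\sqrt{\log T}\rceil}$, and call the following procedure for each ladder of Lemma 8, with a box containing $P$.

```
Algorithm 1: Refine
Input: A block B and a box X.
(1) if B is a single rung, report (B, X) and return
(2) Restrict P to X by Lemma 6.
(3) Cut B into at most R blocks of at most ⌈|B|/R⌉ rungs.
(4) foreach such block B'
(5)     Apply Lemma 9 to the restricted program and B'.
(6)     Report (I, X) for each marked rung I.
(7)     Call Refine(B', X') for each new box X'.
```

A point exposed in a rung $I$ lies in the box of some reported pair $(I,X)$. Indeed, at each level either $I$ is marked, or the point lies in one of the new boxes. For each extra cell, report a box containing $P$.

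For each reported pair, restrict $P$ to the box and to each hyperplane of the cell, and recurse in dimension $n-1$. In dimension 1, output the two extreme integer points. The resulting list consists of feasible points and contains all exposed points.

**Analysis.** At depth $i$, blocks have at most $\rho_i=\lceil T/R^i\rceil$ rungs, and boxes have size $O(\rho_i)$. Step (2) always starts from the inequalities of $P$, so the constants in Lemma 9 do not depend on $i$. Hence there are at most $(CR)^i$ calls at depth $i$, for a constant $C$. The greatest depth $J$ satisfies $J=O(\sqrt{\log h})$ and $R^J\le RT$.

A call at depth $i$ costs $O(R\rho_i\log h)$ operations and creates $O(R)$ programs of size $O(\rho_i)$ in dimension $n-1$. So the total cost, and the total size of these programs, are at most

$$\sum_{i\le J}(CR)^i\cdot O(R\rho_i\log h)=h\cdot2^{O(\sqrt{\log h})}.$$

Induction on the dimension gives a bound of the same form for the whole computation.

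Along one branch, the composed coordinate changes have size $O(\sum_i\rho_i)=O(h)$. So all constraints, objectives and parameter values have size $O(s)$. The final convex hull computation adds a factor $O(\log s)$. This proves Theorem 2. □

## 4 Consequences

The lower bound does not depend on having many inequalities.

**Corollary 1.** *Consider parametric knapsack problems, with the feasible set $\{x\in\mathbb Z^n_{\ge0}\mid a^Tx=a_0\}$ for positive integers $a_i$. For fixed $n\ge143$, the largest number of breakpoints at encoding length $s$ is $\Omega(s(\log s)^{\lfloor(n-1)/142\rfloor})$ and $O(s(\log s)^{n-2})$.*

*Proof.* The upper bound is Theorem 2. For the lower bound we aggregate constraints, cf. [11]. Translate the program of Theorem 1 into the nonnegative orthant, and introduce slack variables. With one more variable, add a last equation $\sum_ix_i=B$, for a sufficiently large $B=2^{O(s)}$. We now have $k$ equations in $142\ell+1$ variables. Let $D$ bound the absolute values of their data.

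Multiply equation $i$ by $M^i$, where $M=3D(B+2)$, and sum. The result has positive coefficients and size $O(s)$. At a nonnegative integer solution of it, the residuals $R_i$ of the $k$ equations satisfy $\sum_iM^iR_i=0$ and $|R_i|\le D(B+1+|R_k|)$. This forces $R_k=0$, and then $R_i=0$ for all $i$. So the breakpoints are preserved. Spare items are given a weight above $a_0$. ∎

**Corollary 2.** *Fix $k\ge2$ and $\ell\ge1$. For all large $s$, there is a polytope in dimension $27\ell(k-1)$, with $115\ell(k-1)$ constraints, whose integer hull has a linear image in $\mathbb R^k$ with $\Omega\big(s^{k-1}(\log s)^{\ell(k-1)}\big)$ vertices. The polytope and the map have size $O(s)$.*

*Proof.* Take the product of $k-1$ copies of the program of Theorem 1. Map $(x^1,\dots,x^{k-1})$ to $(\sum_ic^Tx^i,\ d^Tx^1,\dots,d^Tx^{k-1})$. The objective $(1,\lambda_1,\dots,\lambda_{k-1})$ selects a linear piece in each copy independently, and different selections give different vertices. ∎

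Finally, applying Theorem 2 to $(c,d)$ and to $(-c,-d)$ lists all vertices of the polygon of objective values. Thus, for fixed $n$ and $m$, a convex function of two linear forms can be maximized over the integer points of a polytope with $s^{1+o(1)}$ arithmetic operations and $O(s(\log s)^{n-2})$ function evaluations.
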